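# RECONSTRUCTING THE CONTEXT OF GENERIC TABULAR TRANSFORMERS FROM HIGH-PRECISION QUERIES WITH ONE INJECTED RECORD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tabular foundation model (TFM) predicts with a private table in its context. Existing attacks on this context test for a record that the adversary already holds. We prove that an adversary who holds no record can recover all of them. Our attack, TabCollapse, applies to transformers of any depth that have analytic layers and standardize their columns using the context. It needs the public weights, one injected record per query, and polynomially many bits of precision. The injected record shrinks the standardized private rows towards a single point, around which the model's Taylor coefficients reveal the moments of the table one at a time. For almost every choice of weights of a standard row transformer, $3dn^2$ probability queries exactly determine any table with $n$ rows, $d$ bounded integer features, and two classes. The running time is polynomial in $n$ and the bit length, with a constant that depends on the model. Predicted labels alone also suffice, provided that the prediction on the shrunken table changes along a generic segment of queries. Tables of bounded interpolation degree need only polylogarithmic precision, while some tables force every such attack to use polynomially many bits. We make no claim about models evaluated in ordinary floating point.

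## 1 INTRODUCTION

TFMs solve a new task by in-context learning (ICL): a labeled table is placed in the context, and a frozen transformer predicts the label of a query (Hollmann et al., 2023; 2025). A provider can thus serve predictions from a sensitive table without showing it to anyone. Anonymous (2026) measure the resulting risk with membership inference attacks (MIAs). Their strongest attack injects 20 mislabeled copies of a target record and reaches a 75.4% true positive rate at a 1% false positive rate. They respond with two differentially private (DP) adaptations, TabDPSGD and TabPATE.

An MIA returns one bit about a known record. It does not say how much of the table is at stake. Moreover, a deep transformer mixes all records through many nonlinear layers, and one might hope that this computation is too hard to invert.

We therefore ask: *Can the entire context of a deep TFM be recovered efficiently from its predictions?* We show that it can, given high-precision arithmetic. The weak point is column standardization. One large injected record inflates the standard deviation of every column, so the adversary controls the scale at which the model sees each private feature. Near scale zero, attention reduces to polynomial operations on the moments of the table. The resulting equations are triangular, whatever the depth of the network.

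Our contributions are as follows:

1. We introduce **TabCollapse** and prove that it reconstructs the context exactly, from probabilities or labels, whenever an analytic TFM satisfies a separation condition. The condition involves the public model and the class counts, but no private feature (Theorem 2).
2. We prove that almost every choice of weights satisfies the condition, with polynomial precision and for all tables at once. This covers standard row transformers of any depth. The label-only case also requires a change of prediction along the probed segment (Theorems 1 and 3).
3. We prove that polynomially many bits of precision are necessary for some tables (Proposition 1).

## 2 BACKGROUND AND RELATED WORK

**Attacks on Contexts.** MIAs have been adapted to language model prompts (Wen et al., 2024) and to TFMs (Carvalho & Cordy, 2026; Anonymous, 2026). Tramèr et al. (2022) show that poisoning amplifies leakage, and Debenedetti et al. (2024) show that data-dependent preprocessing creates side channels. Our attack combines these two ideas.

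**Reconstruction.** Balle et al. (2022) recover one training record when all others are known. Barzilai et al. (2025) show that queries to a kernel method can determine its training data, and search for the data by optimization. Nikolaou et al. (2025) invert generic language models, given the hidden states at every position. Query algorithms recover the *weights* of one attention layer (Bhattamishra et al., 2026; Kim & Kim, 2026) or, at arbitrary precision, of one transformer block (Zheng et al., 2026). There the adversary chooses the whole input. We know of no earlier polynomial-time guarantee for recovering a hidden context from the predictions of an attention model of arbitrary depth.

**Borrowed Tools.** Recovering points from moments is the multivariate Prony problem, which we solve with the standard monomials of Möller & Buchberger (1982); see also Kunis et al. (2016). Bisection to a decision boundary goes back to Lowd & Meek (2005). Proving a generic property of an analytic network from one special choice of weights is also an established technique (Amir et al., 2023; Nikolaou et al., 2025). We need a quantitative form of it. Our new steps are the collapse, the triangular system that it produces at every depth, and the bound on the conditioning of this system.

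**Setup and Notation.** The private context $\mathcal C$ is a multiset of $n$ rows $(x_i,y_i)$ with $x_i\in\{0,\dots,B\}^d$ and $y_i\in\{0,1\}$. Class $y$ has $n_y\ge1$ rows. With the injected row, the model sees $N=n+1$ rows.

The TFM replaces feature $j$ of every row and of the query by $\bar x_j=(x_j-\mu_j)/\sigma_j$, clipped to $[-c,c]$ for a constant $c>1$. Here $\mu_j$ and $\sigma_j^2$ are the mean and variance of the column over the $N$ rows. It then computes tokens

$$u_i^0=e(\bar x_i,y_i),\qquad u_i^\ell=\phi_\ell\Big(u_i^{\ell-1},\ \frac1N\sum_{k=1}^N\psi_\ell(u_i^{\ell-1},u_k^{\ell-1})\Big),\quad \ell=1,\dots,L. \tag{1}$$

The index $i$ ranges over the rows and the query $q$, whose label is masked. The logit is $F=o(u_q^L)+\text{bias}$, and the predicted label is $\mathbf 1[F>0]$. The vector $W$ collects all weights, including the bias.

We call the TFM *analytic* if $e,\psi_\ell,o$ are real-analytic in their inputs and $W$, and $\phi_\ell$ is real-analytic on an open set containing all arguments that convex combinations in Eq. (1) can produce. We assume that on compact sets these maps can be evaluated to $p$ bits in time polynomial in $p$, given the digits of $W$. Multi-head softmax attention, attention within a row, layer normalization, and GELU all fit this form.

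An architecture *contains the kernel vote* if some weights give

$$F=\frac{\sum_k\omega_k\,e^{\langle\bar q,\bar x_k\rangle}\,y_k}{\sum_k\omega_k\,e^{\langle\bar q,\bar x_k\rangle}} \tag{2}$$

identically in the rows and in row weights $\omega_k$, with the averages in Eq. (1) weighted accordingly.

The *interpolation degree* of $\mathcal C$ is the least $\tau$ such that every function on its distinct feature vectors is a polynomial of degree at most $\tau$. It is always at most $n-1$. For points in general position it is the least $\tau$ with $\binom{d+\tau}{d}\ge n$, which is 4 for $n=10^4$ and $d=20$.

For $\alpha,\beta\in\mathbb N^d$, we write $\beta\le\alpha$ coordinatewise, and $\beta<\alpha$ if in addition $\beta\neq\alpha$. Vector norms are maximum norms. Constants in $O(\cdot)$ may depend on the model and the probes, but never on $n$, $B$, or the table.

## 3 RECONSTRUCTION ATTACKS ON TABULAR ICL

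We use the two active threat models of Anonymous (2026), restricted to one injected record. The adversary knows $W$, $n$, $B$, and an upper bound $\tau$ on the interpolation degree. The choice $\tau=n-1$ is always valid. Each query comes with one row of the adversary's choice, which is added to $\mathcal C$ for that query only. Our attack always gives this row the same label $y_*$.

A service of *precision* $p$ computes $F$ up to an arbitrary error of at most $2^{-p}$. A *gray-box* adversary sees the result, and a *black-box* adversary sees only its sign. Logits are bounded for fixed $W$, so probabilities carry the same information up to $O(1)$ bits.

The *collapsed context* consists of $n_0$ copies of $(\mathbf 0,0)$, $n_1$ copies of $(\mathbf 0,1)$, and the row $(\mathbf 1,y_*)$. For a *probe* $t\in(-c,c)^d$, let $g_{n_1}(t)$ be its logit at the query with standardized value $t$. The adversary fixes two probes $t_0,t_1$ in advance, for instance at random.

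**Theorem 1 (Exact reconstruction).** *Consider a standard row transformer (Appx. C.3), or any analytic architecture that contains the kernel vote. For Lebesgue-almost every $(W,t_0,t_1)$ there is a constant $K$ with the following property. For all $n$, $B$, and $\tau\le n-1$, let the service have precision*

$$p=\lceil K(\tau+1)^4\log^2(2nB)\rceil .$$

*Then TabCollapse, given $K$, recovers every table $\mathcal C$ of interpolation degree at most $\tau$:*

- *(a) from at most $3dn^2$ gray-box queries;*
- *(b) from at most $4dn^2p$ black-box queries, provided that $g_{n_1}(t_0)$ and $g_{n_1}(t_1)$ have opposite signs.*

*Its running time is polynomial in $n$ and $\log B$. The depth and the number of features affect only the constant factor.*

Some condition is needed in (b), because a large bias makes the predicted label constant. If the prediction on the collapsed context takes both signs, then random probes meet the condition with positive probability.

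## 4 TABCOLLAPSE: FROM PREDICTIONS TO MOMENTS TO ROWS

**Collapse.** For a small positive vector $s$ and a probe $t$, the adversary injects the features $(1/s_1,\dots,1/s_d)$ and asks the query $q_j=(1+\sqrt n\,t_j)/(Ns_j)$. Standardization is unchanged when column $j$ is multiplied by $s_j$. The service therefore behaves as if the private rows were $s\odot x_i$ and the injected row were $\mathbf 1$. We write $G(\mathcal C,s,t)$ for its logit. This function is analytic at $s=0$, where it equals $g_{n_1}(t)$.

**Moments.** Let $m_{\alpha,y}=\sum_{i:y_i=y}x_i^\alpha$. Lemma 2 shows that the Taylor coefficient of $s^\alpha$ in $G$ is

$$\frac1{\alpha!}\sum_{y}a_{\alpha,y}(t)\,m_{\alpha,y}\;+\;\text{a polynomial in the moments of orders }\beta<\alpha. \tag{3}$$

The *response* $a_\alpha(t)\in\mathbb R^2$ depends only on $W$, $t$, and the class counts. It is convenient to recover the binomial moments

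$$b_{\alpha,y}=\sum_{i:y_i=y}\prod_j\binom{x_{ij}}{\alpha_j}\in\{0,\dots,nB^{|\alpha|}\}.$$

The values $(b_{\beta,y})_{\beta\le\alpha}$ and $(m_{\beta,y})_{\beta\le\alpha}$ determine each other by a triangular change of basis.

**Shadow contexts.** The adversary cancels the polynomial in Eq. (3) by running the public model on a table with signed row weights. Let $D_{\gamma,y}$ put weight $(-1)^{|\gamma-\beta|}\binom\gamma\beta$ on the row $(\beta,y)$ for each $\beta\le\gamma$. Its only nonzero binomial moment has index $(\gamma,y)$ and value 1. Hence

$$\nu_\alpha=\sum_y\sum_{\gamma<\alpha}b_{\gamma,y}D_{\gamma,y} \tag{4}$$

matches every moment of $\mathcal C$ below $\alpha$. The coefficient of $s^\alpha$ in $G(\mathcal C,s,t)-G(\nu_\alpha,s,t)$ is then exactly $b_\alpha\cdot a_\alpha(t)$. We estimate it by the finite difference

$$\delta_\alpha E=\frac1{\alpha!\,h^{|\alpha|}}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta E\big(h(\beta+\mathbf 1)\big), \tag{5}$$

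where $h>0$ is a small step. Since $b_\alpha$ is a pair of integers, we recover it exactly, and errors do not accumulate.

**Labels only.** A gray-box adversary uses the fixed probe $t(s)=t_0$. A black-box adversary bisects along the segment $t_\theta=(1-\theta)t_0+\theta t_1$ to find a probe $t(s)$ on the decision boundary, where the logit is known to be zero. Lemma 4 shows that this substitution preserves the argument.

**Rows.** Lemma 5 requests at most $3dn^2$ exponents, each of degree at most $2\tau+2$, and computes the rows from their moments by linear algebra.

> **Algorithm 1: TabCollapse**
>
> 1. Determine $n_1$ and the probe map $t(s)$ as in Lemma 4.
> 2. Run the procedure of Lemma 5 for each class. Serve its requests in order of increasing degree. For each new exponent $\alpha\ne0$:
>    - (a) Obtain $t(s)$ and $G(\mathcal C,s,t(s))$ at $s=h(\alpha+\mathbf 1)$.
>    - (b) Compute $\hat E=\delta_\alpha\big[G(\mathcal C,s,t(s))-G(\nu_\alpha,s,t(s))\big]$.
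>    - (c) Compute $\hat a_y=\delta_\alpha\big[G(\nu_\alpha+D_{\alpha,y},s,t(s))-G(\nu_\alpha,s,t(s))\big]$ for $y=0,1$.
>    - (d) Set $b_\alpha$ to an integer vector $k\in[0,nB^{r}]^2$ with $|k\cdot\hat a-\hat E|\le\kappa/4$.
> 3. Return the rows.

The parameters $r$ and $\kappa$ are defined next.

## 5 GUARANTEES

Put $r=2\tau+2\le2n$ and $\Lambda=r\log(2nB)$.

**Definition 1 (Separation).** Let $0<\kappa\le1$. A probe $t$ is *$\kappa$-separated* if

1. $|g_{n_1}(t)-g_{n_1'}(t)|\ge\kappa$ for every $n_1'\in\{1,\dots,n-1\}\setminus\{n_1\}$, and
2. $|k\cdot a_\alpha(t)|\ge\kappa$ for all $1\le|\alpha|\le r$ and all nonzero $k\in\mathbb Z^2$ with $\|k\|\le nB^r$.

The segment is *$\kappa$-separated* if $f(\theta)=g_{n_1}(t_\theta)$ satisfies $|f(0)|,|f(1)|\ge\kappa$ and $|f|+|f'|\ge\kappa$ on $[0,1]$, and $t_\theta$ is $\kappa$-separated at every zero of $f$.

The first result holds for all weights, including trained ones.

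**Theorem 2 (Separation implies reconstruction).** *For every analytic TFM and all probes $t_0,t_1$ there is a constant $K_1$ such that precision $p=\lceil K_1r^2(\Lambda+\log(1/\kappa))\rceil$ suffices for the following. If $t_0$ is $\kappa$-separated, TabCollapse recovers $\mathcal C$ from $3dn^2$ gray-box queries. If the segment is $\kappa$-separated and $f(0)f(1)<0$, it recovers $\mathcal C$ from $4dn^2p$ black-box queries. The running time is polynomial in $n$ and $p$.*

The second result bounds the separation of generic weights.

**Theorem 3 (Generic separation).** *For the architectures of Theorem 1 and almost every $(W,t_0,t_1)$, there is a constant $K_2$ such that both $t_0$ and the segment are $e^{-K_2\Lambda^2}$-separated, for all $n$, $n_1$, $B$, and $r\le2n$.*

Theorem 1 follows by substituting $\log(1/\kappa)=K_2\Lambda^2$ into Theorem 2. Its precision is polylogarithmic for bounded $\tau$ and polynomial in general. The general case cannot be made polylogarithmic.

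**Proposition 1 (Precision is necessary).** *Fix any analytic TFM. For all large $n$ and all $B\ge n^6$, there are two different tables whose logits differ by at most $B^{-\sqrt n/3}$ for every injected row and every query. Hence no attack in our threat model recovers all tables when $p\le\frac13\sqrt n\log_2B$.*

**Limitations.** The constant $K$ is not explicit and may grow quickly with the size of the model. A particular trained model could lie in the exceptional null set, although any absolutely continuous perturbation of its weights almost surely does not. We run no experiments, and we do not expect full reconstruction in 32-bit arithmetic. Passive adversaries, secret weights, and rank-based normalization are outside our results.

## 6 CONCLUSIONS

For generic analytic TFMs evaluated at high precision, one injected record per query turns prediction access into access to the whole context. Depth does not prevent this, and withholding probabilities does not prevent it when the probed segment crosses the decision boundary. In this setting a served context should be treated as published. The contexts released by TabDPSGD and TabPATE are designed to withstand publication. Their fixed, privately released scaling bounds also remove the mechanism that our attack uses.

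## A ANALYSIS OF THE COLLAPSE

A *signed table* $\nu$ is a finite list of rows $(x_i,y_i)$ with real weights $\omega_i$ that sum to $n_y$ within each class. Its moments are the corresponding weighted sums. Its size is

$$\|\nu\|=\Big(\sum_i|\omega_i|\Big)\max\big(1,\max_i\|x_i\|\big)\ge n\ge2.$$

Put

$$U_j=\sum_i\omega_is_jx_{ij},\qquad V_j=\sum_i\omega_is_j^2x_{ij}^2,\qquad v_j=\sqrt{n+NV_j-2U_j-U_j^2}.$$

After rescaling, column $j$ has mean $(1+U_j)/N$ and standard deviation $v_j/N$. The standardized private rows, query, and injected row are

$$\bar x_{ij}=\frac{Ns_jx_{ij}-1-U_j}{v_j},\qquad \bar q_j=\frac{\sqrt n\,t_j-U_j}{v_j},\qquad \bar x_{*j}=\begin{cases}(n-U_j)/v_j,&n\le c^2,\\ c,&n>c^2.\end{cases} \tag{6}$$

We define $G(\nu,s,t)$ by feeding these values to Eq. (1), with weight $\omega_i/N$ on row $i$ and weight $1/N$ on the injected row.

For a real table and small positive $s$, this is the logit of the service. Indeed, at $s=0$ the three values in Eq. (6) are $-1/\sqrt n$, $t_j$, and $\min(\sqrt n,c)$. The first two lie strictly inside $(-c,c)$. If $n>c^2$, the injected row stays clipped. If $n\le c^2$, it is never clipped, since a standardized value among $N$ rows is at most $\sqrt n$.

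The next lemma gives a domain of analyticity that is uniform in $n$.

**Lemma 1 (Uniform analyticity).** *Fix a compact set of pairs $(W,t)$ with $t\in(-c,c)^d$. There are $\rho,K_0>0$ such that, for every signed table $\nu$, the function $G(\nu,s,t)$ is holomorphic and bounded by $K_0$ when $(W,t)$ is within complex distance $\rho$ of this set and $\|s\|\le\|\nu\|^{-K_0}$. For a real table, the radius in $s$ can be taken to be $\Omega(1/(nB))$.*

*Proof:* At $s=0$, rows with the same label have the same token. The model therefore acts on three rows in $[-c,c]^d$ with the probability weights $(n_0,n_1,1)/N$. These configurations lie in a compact set independent of $n$. By induction over the layers, so do the arguments of all maps in Eq. (1). Each map extends holomorphically, with bounded derivatives, to a fixed complex neighborhood of its arguments. A small fixed $\rho$ keeps the arguments in half of that neighborhood at $s=0$.

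Now vary $s$. The values in Eq. (6) move by $O(\|\nu\|^2\|s\|)$ while this quantity is small. If all tokens of one layer move by at most $\eta$, the weighted average and the next tokens move by $O(\|\nu\|\eta)$. The total displacement is thus $O(\|\nu\|^{L+2}\|s\|)$, which is small for large $K_0$.

For a real table, Eq. (6) moves by $O(nB\|s\|)$. The row weights are probabilities, so each layer multiplies the displacement by only $O(1)$. □

The next lemma is the reason why depth does not matter.

**Lemma 2 (Triangularity).** *Fix $W,t,n_0,n_1$. There are vectors $a_\alpha(t)\in\mathbb R^2$ with the following property. Suppose that two signed tables $\nu,\nu'$ have the same moments of all orders $\beta<\alpha$. Then $G(\nu,s,t)-G(\nu',s,t)$ has zero Taylor coefficient at every $s^\beta$ with $\beta<\alpha$, and its coefficient at $s^\alpha$ is*

$$\frac1{\alpha!}\sum_ya_{\alpha,y}(t)\big(m_{\alpha,y}(\nu)-m_{\alpha,y}(\nu')\big).$$

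*Proof:* Introduce formal variables $z_1,\dots,z_d$, and $\xi_{\beta,y}$ for $\beta\neq0$. Give $z_j$ the multidegree $e_j$ and $\xi_{\beta,y}$ the multidegree $\beta$. Each multidegree then contains finitely many monomials. We claim the following for every layer, with formal power series that do not depend on $\nu$:

- the token of private row $i$ is a series $H_{y_i}(z,\xi)$ evaluated at $z=s\odot x_i$ and $\xi_{\beta,y}=s^\beta m_{\beta,y}$;
- the tokens of the query and of the injected row are series in $\xi$ alone.

The claim holds for Eq. (6), because $U_j=\xi_{e_j,0}+\xi_{e_j,1}$ and $V_j=\xi_{2e_j,0}+\xi_{2e_j,1}$. Composition with an analytic map preserves it.

Consider next the weighted sum in Eq. (1). For a private row $k$ of class $y$, the summand is a series in $(z,z',\xi)$ with $z'=s\odot x_k$. Summing over the class replaces $z'^\beta$ by $\xi_{\beta,y}$ for $\beta\ne0$, and $z'^0$ by $n_y$. This again gives a series in $(z,\xi)$, which proves the claim.

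The logit is therefore a series in $\xi$. Its monomials of multidegree $\alpha$ are $\xi_{\alpha,0}$, $\xi_{\alpha,1}$, and products of variables of orders $\beta<\alpha$. Define $a_{\alpha,y}$ as $\alpha!$ times the coefficient of $\xi_{\alpha,y}$. □

Since $x^\alpha$ equals $\alpha!\prod_j\binom{x_j}{\alpha_j}$ plus terms of orders below $\alpha$, the coefficient in Lemma 2 also equals $a_\alpha(t)\cdot(b_\alpha(\nu)-b_\alpha(\nu'))$.

## B CORRECTNESS OF TABCOLLAPSE

### B.1 Taylor Coefficients from Queries

For $|\alpha|\le r$ there are at most $2^r$ exponents $\gamma\le\alpha$, and $D_{\gamma,y}$ has total absolute weight $2^{|\gamma|}$. So every signed table in Algorithm 1 has size at most $rn(4B)^r=e^{O(\Lambda)}$. Lemma 1 gives these tables and $\mathcal C$ a common radius $R=e^{-O(\Lambda)}$. By the Schwarz lemma,

$$|G(\nu,s,t)-g_{n_1}(t)|=O(\|s\|/R). \tag{7}$$

Put $\Lambda'=\Lambda+\log(1/\kappa)$ and $h=2^{-\lceil K_3r\Lambda'\rceil}$ for a large constant $K_3$. We then choose $K_1$ large compared with $K_3$. The *grid* consists of the points $h(\beta+\mathbf 1)$ with $|\beta|\le r$. Queries are rounded to $O(p)$ bits, which changes the logit by $O(2^{-p})$.

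We first bound the error of Eq. (5).

**Lemma 3 (Finite differences).** *Let $E$ be holomorphic and $O(1)$ on $\|s\|\le R'\le1$. Let $|\alpha|\le r$ and $4(r+1)h\le R'$. If the values of $E$ are known to within $\eta$, then $\delta_\alpha E$ approximates the coefficient of $s^\alpha$ to within*

$$O\big((r+1)h\,(2/R')^{r+1}\big)+(2/h)^r\eta .$$

*Proof:* With exact values, $\delta_\alpha E$ is an average of $\partial^\alpha E/\alpha!$ over points of norm at most $(r+1)h$. By Cauchy's estimate, this derivative is $O((2/R')^r)$ on $\|s\|\le R'/2$. The Schwarz lemma gives the first term. The absolute coefficients in Eq. (5) sum to at most $(2/h)^r$, which gives the second. □

The next lemma puts the two threat models on the same footing.

**Lemma 4 (The probe map).** *Under either hypothesis of Theorem 2, the adversary can determine $n_1$. Moreover, there is a holomorphic map $t(s)$ on $\|s\|\le R'=e^{-O(\Lambda')}$ such that $t(0)$ is $\kappa$-separated and $G(\nu,s,t(s))$ is holomorphic and $O(1)$ for all tables above. At each grid point, the adversary obtains $t(s)$ and $G(\mathcal C,s,t(s))$ to within $O(2^{-p}/\kappa)$, using one gray-box query or $p$ black-box queries.*

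*Proof:* In the gray-box case take $t(s)=t_0$. By Eq. (7), the answer at $s=h\mathbf 1$ is within $\kappa/4$ of $g_{n_1}(t_0)$, which identifies $n_1$.

*Locating a zero.* In the black-box case, the logit computed by the service at $s=h\mathbf 1$ is within $\zeta=O(h/R)$ of $f$. Our choice of $h$ makes $\zeta$ an arbitrarily small multiple of $\kappa^2$. The two endpoints thus have different labels, and $p$ bisection steps give a point $\hat\theta$ with $|f(\hat\theta)|=O(\zeta)$.

Separation gives $|f'(\hat\theta)|\ge\kappa/2$. The derivatives $f'$ and $f''$ are $O(1)$, and $|f|\ge\kappa$ at the endpoints. Hence $f$ has a zero $\theta^*\in(0,1)$ within $O(\zeta/\kappa)$ of $\hat\theta$. As $t_{\theta^*}$ is separated, $n_1$ is the only count with $|g_{n_1}(t_{\hat\theta})|<\kappa/2$.

*Following the zero.* We have $|f'(\theta^*)|\ge\kappa$. Let $w$ be a small constant multiple of $\kappa$. On the complex disc $|\theta-\theta^*|\le w$, whose real points lie in $[0,1]$, we then have $|f'(\theta)-f'(\theta^*)|\le\kappa/4$. Let $R'$ be a small constant multiple of $\kappa^2R$. For $\|s\|\le R'$, Eq. (7) and Cauchy's estimate give on this disc

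$$|G(\mathcal C,s,t_\theta)-f(\theta)|\le\kappa w/8,\qquad |\partial_\theta G(\mathcal C,s,t_\theta)-f'(\theta)|\le\kappa/4 .$$

By Rouché's theorem, $G(\mathcal C,s,t_\theta)$ has exactly one zero $\theta(s)$ in the disc. This zero is holomorphic in $s$ and real for real $s$, and $\theta(0)=\theta^*$. Since $|f(\theta)|\ge\frac34\kappa|\theta-\theta^*|$ on the disc, it lies within $w/6$ of $\theta^*$. So does $\hat\theta$.

The real interval $\hat\theta\pm w/2$ therefore contains $\theta(s)$, and $|\partial_\theta G|\ge\kappa/2$ on it. Labels on this interval are correct except within $O(2^{-p}/\kappa)$ of $\theta(s)$, so $p$ bisection steps find $\theta(s)$ to that accuracy. Set $t(s)=t_{\theta(s)}$, for which $G(\mathcal C,s,t(s))=0$. □

### B.2 Rows from Moments

The following procedure is a form of the Möller–Buchberger algorithm. A set of exponents is *down-closed* if it contains every $\beta\le\alpha$ along with $\alpha$.

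**Lemma 5 (Rows from moments).** *The rows of class $y$ can be computed in polynomial time from exact moments. The exponents requested form, at every stage, a down-closed set of size at most $3dn_y^2$ and degree at most $2\tau+2$.*

*Proof:* Let $X$ be the set of distinct feature vectors in the class. Order the monomials by degree and then lexicographically. Call a monomial *standard* if, as a function on $X$, it is not in the span of the smaller ones. There are $|X|$ standard monomials, and they have degree at most $\tau$. They are down-closed, because a linear relation can be multiplied by a variable.

Start from $A=\{0\}$, and request all exponents $\alpha+\beta+ie_j$ with $\alpha,\beta\in A$, $i\le2$, and $j\le d$. This set is down-closed and has at most $(2d+1)|A|^2$ elements. For each candidate $\gamma=\alpha+e_j\notin A$, it contains the entries of the Gram matrix $(m_{\beta+\beta',y})$ indexed by $A\cup\{\gamma\}$. That matrix is nonsingular exactly when $x^\gamma$ is independent of $A$ on $X$. Add the smallest such candidate to $A$ and repeat, until there is none.

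By induction, $A$ is an initial segment of the standard monomials. Indeed, the next standard monomial is a candidate by down-closure, and all smaller monomials lie in the span of $A$.

At the end, the matrix $V=(x^\alpha)_{x\in X,\alpha\in A}$ is invertible. Let $\Omega$ and $X_j$ be the diagonal matrices of the multiplicities and of the $j$-th coordinates. The known matrices $H=(m_{\alpha+\beta,y})$ and $H_j=(m_{\alpha+\beta+e_j,y})$ equal $V^\top\Omega V$ and $V^\top\Omega X_jV$. Hence $H^{-1}H_j=V^{-1}X_jV$.

The joint eigenvalues of these commuting matrices are the points of $X$. They are integers, so we find them exactly by splitting into eigenspaces one coordinate at a time. The multiplicities then solve a linear system with matrix $V^\top$. □

### B.3 Proof of Theorem 2

*Proof:* Lemma 4 gives $n_1$, and hence $b_0$. Suppose that all moments below $\alpha$ are known exactly. By Lemma 2,

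$$G(\mathcal C,s,t)-G(\nu_\alpha,s,t)=\sum_\beta E_\beta(t)\,s^\beta,$$

where $E_\beta\equiv0$ for $\beta<\alpha$ and $E_\alpha=b_\alpha\cdot a_\alpha$. After the substitution $t=t(s)$, only terms with $\beta\le\alpha$ can contribute to $s^\alpha$. The coefficient of $s^\alpha$ is therefore $b_\alpha\cdot a$, where $a=a_\alpha(t(0))$. In the same way, the function in step 2(c) has coefficient $a_y$.

Apply Lemma 3 with $\eta=O(2^{-p}/\kappa)$. For large $K_3$, and then large $K_1$, the errors of $\hat E$ and $\hat a_y$ are at most $\kappa/(20nB^r)$. For every $k\in[0,nB^r]^2$ it follows that

$$\big|(k\cdot\hat a-\hat E)-(k-b_\alpha)\cdot a\big|\le3\kappa/20 .$$

Thus $b_\alpha$ passes the test in step 2(d). Any integer vector $k$ that passes has $|(k-b_\alpha)\cdot a|<\kappa$, so $k=b_\alpha$ by separation. Integer programs in two variables are solvable in polynomial time (Lenstra, 1983). By induction all requested moments are exact, and Lemma 5 returns $\mathcal C$.

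The requested set is down-closed, so Eq. (5) needs only one new grid point per exponent. There are at most $3d(n_0^2+n_1^2)\le3dn^2$ exponents. The black-box attack uses $p$ queries for each, and $p+1$ more to locate $\hat\theta$. Each shadow context has $O(dn^2)$ rows and is evaluated to $O(p)$ bits, which takes polynomial time. □

**Remark (Size of the injected record).** The gray-box attack can use injected values of size only $O(n^2B)$, at the price of a factor $O(p)$ in queries and a constant factor in precision. By Lemma 1, the function $z\mapsto G(\mathcal C,z(\beta+\mathbf 1),t_0)$ is holomorphic and bounded for $|z|\le100z_0$, where $z_0=\Omega(1/(n^2B))$. Interpolate it at $k+1$ equally spaced points of $[z_0,2z_0]$ and evaluate the interpolant at $z=h$. The absolute Lagrange coefficients sum to at most $(4k)^k/k!\le(4e)^k$, while the Taylor remainder is $O(50^{-k})$. So $k=O(p)$ suffices.

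## C GENERIC WEIGHTS ARE SEPARATED

### C.1 Small Values of Analytic Functions

The next lemma is a simple version of Cartan's minimum modulus estimate (Levin, 1996).

**Lemma 6.** *Let $Q\subset\mathbb R^P$ be compact and convex, and let $\rho>0$. There is a constant $C$ with the following property for all $\lambda\ge1$. If $\varphi$ is holomorphic and bounded by $e^\lambda$ within complex distance $\rho$ of $Q$, and $|\varphi(w_0)|\ge e^{-\lambda}$ for some $w_0\in Q$, then*

$$\operatorname{vol}\{w\in Q:|\varphi(w)|<e^{-C\lambda^2}\}\le Ce^{-\lambda}.$$

*Proof:* Restrict $e^{-\lambda}\varphi$ to a segment from $w_0$ to the boundary of $Q$, parametrized by $[0,1]$. The restriction is holomorphic on a fixed convex neighborhood of $[0,1]$. Map this neighborhood conformally onto the unit disc, fixing 0. The segment goes into a disc of some radius $r_0<1$. Fix $r_1\in(r_0,1)$.

The resulting function is bounded by 1 and has modulus at least $e^{-2\lambda}$ at 0. By Jensen's formula it has $O(\lambda)$ zeros in the disc of radius $r_1$. Divide by their Blaschke product. The quotient is bounded by 1, has no zero in that disc, and has modulus at least $e^{-2\lambda}$ at 0. Harnack's inequality bounds its modulus below by $e^{-O(\lambda)}$ on the disc of radius $r_0$.

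At distance at least $e^{-2\lambda}$ from the zeros, the Blaschke product has modulus at least $e^{-O(\lambda^2)}$. The excluded part of $[0,1]$ has length $O(\lambda e^{-2\lambda})=O(e^{-\lambda})$. Integrating in polar coordinates around $w_0$ proves the claim. □

### C.2 A Witness for Every Moment

We now supply the point $w_0$ by computing the response of the kernel vote.

**Lemma 7.** *At the weights of Eq. (2), $|g_{n_1}(0)-g_{n_1'}(0)|\ge1/N$ whenever $n_1\ne n_1'$. For every $\alpha\ne0$ and every nonzero $k\in\mathbb Z^2$, some $\theta\in[0,1]$ satisfies*

$$|k\cdot a_\alpha(\theta\mathbf 1)|=\Omega\big(2^{-|\alpha|}n^{-5/2}\big).$$

*Proof:* Let $y_*=0$. The other case follows by exchanging the classes and considering $1-F$. Cancel from Eq. (2) the factor that is common to all private rows. This gives $F=A_1/(A_0+A_1+Z)$, where

$$A_y=\sum_{i:y_i=y}\omega_i\exp\Big(\sum_j\frac{N\bar q_js_jx_{ij}}{v_j}\Big),\qquad Z=\exp\Big(\sum_j\bar q_j\Big(\bar x_{*j}+\frac{1+U_j}{v_j}\Big)\Big).$$

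At $s=0$ and $t=0$ we get $F=n_1/N$, which proves the first claim.

Put $\ell=N/\sqrt n\ge1$, $\chi=\min(\sqrt n,c)+1/\sqrt n\in[1,c+1]$, and $Z_0=e^{\chi\sum_jt_j}$. To first order in the variables $\xi$ of Lemma 2,

$$A_y=n_y+\sum_{\alpha\ne0}\frac{(\ell t)^\alpha}{\alpha!}\,\xi_{\alpha,y},\qquad Z=Z_0\Big(1+\sum_{\alpha\ne0}\eta_\alpha(t)\,(\xi_{\alpha,0}+\xi_{\alpha,1})\Big).$$

Since $Z$ depends on the table only through $U_j$ and $V_j$, we have $\eta_\alpha=0$ for $|\alpha|\ge3$. By Eq. (6), each $\eta_\alpha$ is affine in $t$, and $\eta_{e_j}(0)=-\chi/\sqrt n$.

Differentiate the quotient, and set $t=\theta\mathbf 1$ and $J=k_1n_0-k_0n_1$. This yields

$$(n+Z_0)^2\,k\cdot a_\alpha=J(\ell\theta)^{|\alpha|}+e^{d\chi\theta}\Big(k_1(\ell\theta)^{|\alpha|}-\alpha!\,n_1(k_0+k_1)\,\eta_\alpha(\theta\mathbf 1)\Big). \tag{8}$$

We use one fact. For polynomials $P_0,P_1$ of degree at most 2, the maximum of $|P_0+P_1e^{d\chi\theta}|$ on $[\frac12,1]$ is at least a constant times their largest coefficient. This follows from linear independence and compactness, uniformly in $\chi\in[1,c+1]$.

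If $|\alpha|\ge3$, the right side of Eq. (8) is $(\ell\theta)^{|\alpha|}(J+k_1e^{d\chi\theta})$. The integers $J$ and $k_1$ are not both zero, so its maximum is $\Omega(2^{-|\alpha|})$.

If $|\alpha|\le2$ and $J\neq0$, the first term has a coefficient of absolute value at least 1. If $|\alpha|\le2$ and $J=0$, then $k_0$ and $k_1$ are nonzero and have the same sign. For $|\alpha|=2$, the coefficient of $\theta^2$ in the bracket is $k_1\ell^2$. For $|\alpha|=1$, the constant term of the bracket is $n_1(k_0+k_1)\chi/\sqrt n$. In each case the maximum is $\Omega(n^{-1/2})$.

Finally, $(n+Z_0)^2=O(n^2)$. □

### C.3 Proof of Theorem 3

*Proof for architectures that contain the kernel vote:* It suffices to treat $W$ in a ball containing the weights of Eq. (2), and probes in a box $[-c',c']^d$ with $1\le c'<c$. Countably many such sets cover the parameter space.

*The functions.* Consider the countable family of functions $\varphi_\iota(W,t)$ of two kinds:

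- $g_{n_1}-g_{n_1'}$, with $\lambda_\iota=A\log(2n)$;
- $k\cdot a_\alpha$, with $\lambda_\iota=A\big(|\alpha|\log(2n|\alpha|)+\log\|k\|\big)$.

Here $A$ is a large constant, and the index $\iota$ includes $n$ and $n_1$. None of these functions depends on the bias.

Let $\nu_0$ put weight $n_y$ on $(\mathbf 0,y)$. Then $a_{\alpha,y}$ is the coefficient of $s^\alpha$ in $G(\nu_0+D_{\alpha,y}/\alpha!,s,t)-G(\nu_0,s,t)$. Both tables have size at most $|\alpha|(n+2^d)$. Lemma 1 and Cauchy's estimate therefore give $|\varphi_\iota|\le e^{\lambda_\iota}$ on a fixed complex neighborhood. Lemma 7 gives a point where $|\varphi_\iota|\ge e^{-\lambda_\iota}$. For large $A$, we also have $\sum_\iota e^{-\lambda_\iota}<\infty$.

*The fixed probe.* By Lemma 6 and the Borel–Cantelli lemma, almost every $(W,t_0)$ satisfies $|\varphi_\iota|\ge e^{-C\lambda_\iota^2}$ for all but finitely many $\iota$. Each zero set is null, so almost everywhere the exceptions are nonzero and can be absorbed into the constant. The indices in Definition 1 have $\lambda_\iota=O(\Lambda)$. Hence $t_0$ is $e^{-O(\Lambda^2)}$-separated.

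*Transversality.* Fix the probes and all weights $W'$ except the bias. Then $f=f_0+\text{bias}$, where $f_0'$ and $f_0''$ are $O(1)$ uniformly in $n$ and $n_1$.

Cut $[0,1]$ into $O(\kappa^{-1/2})$ intervals of length at most $\sqrt\kappa$. If an interval contains a point with $|f_0'|<\kappa$, its image under $f_0$ has length $O(\kappa)$. So the biases for which $|f|+|f'|<\kappa$ somewhere have measure $O(\sqrt\kappa)$. Those with $|f(0)|<\kappa$ or $|f(1)|<\kappa$ have measure $O(\kappa)$.

With $\kappa=n^{-6}$, these measures are summable over $(n,n_1)$. For a fixed pair they tend to zero with $\kappa$. Hence almost every bias satisfies these conditions with $\kappa=\Omega(n^{-6})$ for all $n$ and $n_1$. In particular, each $f$ has finitely many zeros.

*The zeros.* Apply Lemma 6 to $\varphi_\iota(W',t_\theta)$ as a function of $(W',t_0,t_1,\theta)$. Its set of small values has volume $O(e^{-\lambda_\iota})$. A zero of $f$ falls in this set only if $(W',t_0,t_1,\text{bias})$ lies in its image under

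$$(W',t_0,t_1,\theta)\mapsto\big(W',t_0,t_1,-f_0(\theta)\big).$$

Since $f_0'=O(1)$, Fubini's theorem shows that this image also has volume $O(e^{-\lambda_\iota})$. The image of the zero set of $\varphi_\iota$ is null. The Borel–Cantelli argument above now shows that $t_\theta$ is $e^{-O(\Lambda^2)}$-separated at every zero of $f$. □

**Standard row transformers.** By this we mean the following architecture, of any depth:

- an affine embedding of the standardized features and the one-hot label, of width at least $2d+2$;
- residual blocks of multi-head softmax attention over the context rows, with head dimension at least $d$, and of MLPs with an analytic activation such as GELU;
- layer normalization (LN) before or after the blocks, with a common positive stabilizer;
- an affine readout.

*Proof of Theorem 3 for these models:* After rescaling its gain $\gamma$, LN takes the form

$$u\mapsto\gamma\odot\frac{u-\operatorname{mean}(u)}{\sqrt{1+\eta^2\operatorname{var}(u)}}+\gamma_0$$

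for a fixed $\eta>0$. Treat $\eta$ for the moment as one more weight. At $\eta=0$, $\gamma=\mathbf 1$, and $\gamma_0=0$, LN is the identity on vectors of mean zero.

Embed each row as $(\bar x,y,-\bar x,-y,0,\dots,0)$, with $y=0$ for the query. Set all block outputs to zero, except for one head with queries and keys $\bar x$, suitably scaled, and with values $y$. Let this head add its output to the coordinate $y$ and subtract it from the coordinate $-y$. Reading out the coordinate $y$ gives Eq. (2). So the conclusion of Theorem 3 holds for almost every $(W,\eta)$ and probes, and by Fubini's theorem for almost every $W$ and probes at some $\eta>0$.

Now fix $\varsigma>0$. Multiply the embedding, the block outputs, and the offsets $\gamma_0$ by $\varsigma$. Divide $\eta$ and all matrices that read tokens by $\varsigma$. This multiplies every token by $\varsigma$ and leaves $G$ unchanged. It is an invertible linear change of $W$, so it preserves null sets. The conclusion therefore holds at every $\eta>0$. □

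## D PROOF OF PROPOSITION 1

*Proof:* We use the classical counting argument for the Prouhet–Tarry–Escott problem. Put $m=n-1$, $A=m^2$, and $k=\lfloor\sqrt m\rfloor-1$. There are at least $A^m/m!\ge m^m$ multisets of $m$ values from $\{0,\dots,A-1\}$. Their first $k$ power sums take at most

$$\prod_{i\le k}mA^i=m^{k^2+2k}<m^m$$

values. So two different multisets share these power sums.

From each multiset, form a table with one row $((a,0,\dots,0),0)$ for each of its values $a$, and the further row $(B\mathbf 1,1)$. Fix any injected row and any query. For large $n$ we have $k\ge2$, so both tables have the same column means and variances. Moreover, $\sigma_1\ge(B-A)/\sqrt{2N}$.

The $m$ clustered rows are not clipped in the first column. Their standardized values have absolute value at most $\sqrt{N/m}+A/\sigma_1$, which is less than $c$ for large $n$. These values have the form $\bar x_0+za$, with $z=1/\sigma_1$ and a common $\bar x_0$. All other standardized inputs agree between the two tables and lie in $[-c,c]$.

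Regard each logit as a function of $z$ alone. The row weights are probabilities, so the proof of Lemma 1 shows that it is holomorphic and $O(1)$ for $|z|\le\rho/A$. The constants do not depend on the injected row or the query. The induction in Lemma 2 shows that its Taylor coefficients up to order $k$ depend only on the first $k$ power sums. By the Schwarz lemma, the two logits differ by

$$O\big((A/(\rho\sigma_1))^{k+1}\big).$$

For $B\ge n^6$ and large $n$, we have $A/(\rho\sigma_1)=O(n^{5/2}/B)\le B^{-1/2}$. The difference is then at most $B^{-\sqrt n/3}$. A service of precision $p\le\frac13\sqrt n\log_2B$ may therefore give identical answers on both tables. □
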